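\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,booktabs}
\usepackage[margin=1in]{geometry}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\minihead}[1]{{\vspace{.45em}\noindent\textbf{#1.} }}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\Query}{\operatorname{Query}}

\begin{document}
\title{Recovering Sketched Linear Classifiers by Counting Collisions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, elementary proof of the recovery theorem for the Weight-Median Sketch of Tai, Sharan, Bailis and Valiant. The theorem says that every weight of a regularized linear classifier $\bw_*$ can be read, to within $\epsilon\|\bw_*\|_1$, from a classifier trained on hashed features. The original proof combines Fenchel duality, the sparse Johnson--Lindenstrauss theorem and the Count-Sketch guarantee. Ours uses none of these. We count collisions between pairs of features, subtract two optimality conditions, and bound a median by a mean. The same argument lowers the required sketch size from $O(\epsilon^{-4}\log^3(d/\delta))$ to $O(\epsilon^{-2}\log(d/\delta))$, with no change to the algorithm.
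\end{abstract}

\section{Introduction}

A linear classifier over a large feature space can be trained in little memory by hashing its features into a small array. Hashing mixes the features, so it is not obvious that the trained array still reveals their individual weights. \citet{tai} showed that it does when the array is laid out as a Count-Sketch. Their Weight-Median Sketch (WM-Sketch) estimates a weight by the median of the cells assigned to its feature. Their main theorem states that a number of cells polylogarithmic in the dimension $d$ suffices for error $\epsilon\|\bw_*\|_1$ in every coordinate.

The difficulty is that the trained array $\bz_*$ is not the sketch $R\bw_*$ of the optimal classifier. It solves a different optimization problem. The original proof compares the two problems through their duals, and then invokes two probabilistic theorems about $R$: one to preserve inner products and one to decode.

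In this work, we show that one combinatorial property does both jobs: \emph{no two features collide in more than a small fraction of the rows}. Given this property, the proof is deterministic. The two problems can be compared directly because their optimality conditions express $\bz_*$ and $R\bw_*$ as combinations of the same vectors.

Our contributions are as follows:
\begin{itemize}
\item We prove the main recovery theorem \citep[Theorem~1]{tai} in full from three lemmas of a few lines each, without appeal to any cited result.
\item The proof gives a stronger statement. The sketch is smaller, each row needs only a universal hash function, and one draw of the sketch works for all datasets at once.
\item As a supplement, we derive a guarantee for one pass over a randomly ordered stream. It implies their online theorem under a normalization condition, and we show that the latter theorem needs some such condition.
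\end{itemize}

\section{Related Work}

\minihead{Sketched Classifiers} The algorithm and the theorem are due to \citet{tai}, whose dual analysis builds on \citet{zhang} and \citet{yang}. We keep their plan of bounding $\|\bz_*-R\bw_*\|_2$ and then decoding. Up to a constant, the bound in our Lemma~\ref{lem:opt} is theirs, and our contribution there is its proof.

The closest later work is that of \citet{mw}. They give algorithms for $\ell_2$ point queries and heavy hitters on $\bw_*$, and a deterministic algorithm for $\ell_1$ point queries that uses less space than \citet{tai}. Smaller sketches and guarantees for all inputs were therefore already known for this problem. As we recall their approach, it decodes linearly instead of by a median, uses an incoherent matrix in the deterministic case, and retains the dual comparison. We have not rechecked these details against their full text, and our proofs do not depend on them.

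\minihead{Sketches from Codes} Hash functions with few pairwise collisions form an error-correcting code. The use of codes for point queries is implicit in \citet{gm}. It is explicit in \citet{nnw}, who note that a random code gives an incoherent matrix, and that such matrices preserve coordinates and inner products up to $\ell_1$ error. \citet{kn} also use codes in one of their sparse Johnson--Lindenstrauss (JL) constructions. Lemma~\ref{lem:hash} and Eq.~\ref{eq:ip} are standard facts from this literature, which we reprove. Lemma~\ref{lem:median} adapts the same collision count to the median of a perturbed sketch.

\minihead{Primal Arguments} Comparing optimality conditions is a standard way to study a perturbed convex program, and \citet{pw} use it for sketched least squares. Our scalar inequality (Eq.~\ref{eq:three}) is the one-dimensional case of a familiar three-point consequence of co-coercivity.

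\minihead{Randomly Ordered Streams} For their online result, \citet{tai} cite a theorem of \citet{shamir}. We instead use the step sizes and weighted telescoping sum of \citet{lsb}. We handle the ordering through the variance of the gradients at the optimum, an idea used by \citet{mkr}.

\section{Background}

\minihead{Conventions and Notation} Logarithms are natural, $[n]=\{1,\dots,n\}$, and $\delta\in(0,1)$. A median of a list is any number $\mu$ such that at least half of the entries are $\ge\mu$ and at least half are $\le\mu$.

\minihead{Count-Sketch} A Count-Sketch \citep{ccf} of depth $s$ and width $b$ has $k=sb$ cells. Row $j\in[s]$ has a hash function $h_j:[d]\to[b]$ and signs $\sigma_j:[d]\to\{-1,+1\}$. The scaled sketch matrix $R\in\mathbb{R}^{k\times d}$ and the query procedure are
\[
(R\bw)_{j,c}=\frac{1}{\sqrt s}\sum_{i:\,h_j(i)=c}\sigma_j(i)\,w_i,
\qquad
\Query(\bz)_i=\operatorname*{median}_{j\in[s]}\ \sqrt s\,\sigma_j(i)\,z_{j,h_j(i)} .
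\]
We assume only that $h_1,\dots,h_s$ are independent and that $\Pr[h_j(i)=h_j(i')]\le 1/b$ for $i\ne i'$. The signs may be arbitrary.

\begin{definition}
The sketch is \emph{$\theta$-separated} if, for all $i\neq i'$, at most $\theta s$ rows $j$ have $h_j(i)=h_j(i')$.
\end{definition}

\section{Problem Statement}

We work in the setting of \citet{tai}. There are $T$ examples $(\bx_t,y_t)\in\mathbb{R}^d\times\{-1,+1\}$ with $\|\bx_t\|_1\le\gamma$. The loss $\ell:\mathbb{R}\to\mathbb{R}$ is convex, differentiable and $\beta$-strongly smooth, meaning that
\begin{equation}\label{eq:smooth}
\ell(q)\le \ell(p)+\ell'(p)(q-p)+\tfrac{\beta}{2}(q-p)^2\qquad\text{for all }p,q.
\end{equation}
For $\lambda>0$, let $\bw_*$ and $\bz_*$ be the unique minimizers of
\[
L(\bw)=\frac1T\sum_{t=1}^T\ell(y_t\bw^\top\bx_t)+\frac\lambda2\|\bw\|_2^2,
\qquad
\hat L(\bz)=\frac1T\sum_{t=1}^T\ell(y_t\bz^\top R\bx_t)+\frac\lambda2\|\bz\|_2^2 .
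\]
The goal is to show that $\bw_{\mathrm{est}}=\Query(\bz_*)$ is close to $\bw_*$ in every coordinate. Throughout, we write
\[
\kappa=\max\{1,\beta\gamma^2/\lambda\}.
\]

\section{Theoretical Analysis}

We state the batch guarantee first and then the online one. Complete proofs are in Appendix~\ref{sec:proofs}.

\subsection{Batch Setting}

The argument has three steps. A union bound shows that the sketch is $\theta$-separated. Subtracting the equations $\nabla\hat L(\bz_*)=0$ and $R\nabla L(\bw_*)=0$ then gives $\|\bz_*-R\bw_*\|_2\le\frac12\theta\sqrt\kappa\|\bw_*\|_1$. Finally, the $s$ row estimates of a weight have mean absolute error at most $\theta\|\bw_*\|_1+\|\bz_*-R\bw_*\|_2$, and their median errs by at most twice this amount.

\begin{theorem}\label{thm:batch}
Let $\epsilon>0$, and let the depth and width satisfy
\[
s\ge \frac{6\sqrt\kappa}{\epsilon}\log(d/\delta),\qquad b\ge\frac{24\sqrt\kappa}{\epsilon}.
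\]
With probability at least $1-\delta$ over $R$, every dataset with $\max_t\|\bx_t\|_1\le\gamma$ satisfies
\[
\|\bw_*-\bw_{\mathrm{est}}\|_\infty\le\epsilon\|\bw_*\|_1 .
\]
In particular, there are absolute constants $C_1,C_2$ for which this conclusion holds with the parameters of \citet[Theorem~1]{tai}:
\begin{equation}\label{eq:orig}
k=C_1\epsilon^{-4}\kappa^2\log^3(d/\delta),\qquad s=C_2\epsilon^{-2}\kappa\log^2(d/\delta).
\end{equation}
\end{theorem}

We note two consequences.

\minihead{Size and Update Time} A sketch of size $k=O(\epsilon^{-2}\kappa\log(d/\delta))$ suffices. The depth, which is the update cost per nonzero feature, is of the order of the square root of the depth in Eq.~\ref{eq:orig}.

\minihead{Independence of Hash Functions} The original analysis calls for $O(\log(d/\delta))$-wise independent hashing, while its authors' implementation uses 3-wise independent tabulation hashing. Theorem~\ref{thm:batch} covers that choice whenever the rows are seeded independently.

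\subsection{Online Setting}

As in \citet{tai}, the examples now arrive in uniformly random order, and the iterates are projected and averaged. Let $\hat L_t(\bz)=\ell(y_t\bz^\top R\bx_t)+\frac\lambda2\|\bz\|_2^2$ be the loss on the $t$th arrival, and let $\Pi$ be the projection onto $\{\bz:\|\bz\|_2\le D\}$. Define
\[
\bz_1=0,\qquad \bz_{t+1}=\Pi\big(\bz_t-\eta_t\nabla\hat L_t(\bz_t)\big),\qquad
\bar\bz=\frac1T\sum_{t=1}^T\bz_t,\qquad \bw_{\mathrm{wm}}=\Query(\bar\bz).
\]
Their statement leaves the learning rate unspecified. We take $\eta_t=2/(\lambda(t+1))$.

\begin{theorem}\label{thm:online}
Let $\epsilon\in(0,1]$. Suppose that $|\ell'|\le H$, $\|\bx_t\|_2\le1$, $\|\bw_*\|_2\le D_2$ and $0<\|\bw_*\|_1\le D_1$, and set $D=D_2+\epsilon D_1$. Let $G$ bound the gradient norms $\|\nabla\hat L_t(\bz_t)\|_2$, and put $M=G+(1+\epsilon\gamma)H$. If
\[
s\ge\frac{12\sqrt\kappa}{\epsilon^2}\log(d/\delta),\qquad
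b\ge\frac{48\sqrt\kappa}{\epsilon^2},\qquad
T\ge\Big(\frac{24M}{\lambda\epsilon\|\bw_*\|_1}\Big)^2,
\]
then with probability at least $1-\delta$ over $R$, the expectation over the ordering satisfies
\[
\E\|\bw_*-\bw_{\mathrm{wm}}\|_\infty\le\epsilon\|\bw_*\|_1 .
\]
\end{theorem}

Theorem~2 of \citet{tai} uses the parameters in Eq.~\ref{eq:orig}, which meet our conditions on $s$ and $b$ for $d\ge2$. Its threshold for $T$ is a constant times $D_2^2\kappa\log^2(d/\delta)/\epsilon^2$ times ours. It therefore follows from Theorem~\ref{thm:online} whenever $D_2\ge\epsilon$.

Some condition of this kind is necessary. Take $\ell(\tau)=-\tau$, $\beta=H=1$, and the single example $(\mathbf{e}_1,+1)$, so that $\bw_*=\mathbf{e}_1/\lambda$. With $D_1=D_2=1/\lambda$ we may take $M\le6$, and their threshold tends to $0$ as $\lambda\to\infty$. It thus admits $T=1$, where $\bar\bz=0$ and the error equals $\|\bw_*\|_1$. This issue does not affect the batch theorem.

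\section{Discussion}

\minihead{What Is Removed} Table~\ref{tab:compare} compares the two proofs of the batch theorem. No dual problem is formed, and the only probabilistic step is a union bound over collisions.

\begin{table}[h]\centering
\begin{tabular}{@{}lll@{}}\toprule
Step & \citet{tai} & This work\\ \midrule
Control $R^\top R$ & Sparse JL theorem and polarization & Collision count\\
Compare $\bz_*$ with $R\bw_*$ & Two Fenchel duals, two perturbation lemmas & One subtraction and $4xy\le(x+y)^2$\\
Decode & Count-Sketch theorem, stability of the median & Median error $\le 2\times$ mean error\\ \bottomrule
\end{tabular}
\caption{Ingredients of the two proofs.}
\label{tab:compare}
\end{table}

\minihead{Why the Sketch Shrinks} The original proof charges the median for the largest perturbation in any row, which can be $\sqrt s\,\|\bz_*-R\bw_*\|_2$. A median is far from the truth only if half of the rows are, so we can average over the rows instead. This removes the factor $\sqrt s$.

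\section{Conclusions}

The recovery guarantee of the WM-Sketch follows from a bound on pairwise collisions and the first-order optimality conditions. Since the proof uses nothing else about the sketch, it applies equally to deterministic hash functions given by any code of relative distance at least $1-\epsilon/(3\sqrt\kappa)$.

\appendix
\section{Proofs}\label{sec:proofs}

Replacing $\bx_t$ by $y_t\bx_t$, we assume that every label is $+1$.

\subsection{Proof of Theorem~\ref{thm:batch}}

We first show that a random sketch is separated.

\begin{lemma}\label{lem:hash}
If $b\ge8/\theta$ and $s\ge(2/\theta)\log(d/\delta)$, then the sketch is $\theta$-separated with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
Let $m=\lceil\theta s\rceil$. A fixed pair of features collides in $m$ or more rows with probability at most
\[
\binom sm b^{-m}\le\Big(\frac{es}{mb}\Big)^m\le(e/8)^m\le e^{-\theta s}\le\delta^2/d^2 .
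\]
Take a union bound over the fewer than $d^2$ pairs.
\end{proof}

The rest of the proof is deterministic. We next compare the two minimizers.

\begin{lemma}\label{lem:opt}
If the sketch is $\theta$-separated, then $\|\bz_*-R\bw_*\|_2\le\frac12\theta\sqrt\kappa\,\|\bw_*\|_1$.
\end{lemma}
\begin{proof}
The matrix $R^\top R$ has unit diagonal, and its other entries have magnitude at most $\theta$, since each collision contributes $\pm1/s$. Hence, for all $\bw$ and $\bx$,
\begin{equation}\label{eq:ip}
|\bw^\top\bx-(R\bw)^\top R\bx|\le\theta\|\bw\|_1\|\bx\|_1 .
\end{equation}
For any reals $p,q$, we have $\ell'(p)-\ell'(q)=c(p-q)$ for some $c\in[0,\beta]$. Here $c\ge0$ by convexity, and $c\le\beta$ by adding Eq.~\ref{eq:smooth} to its copy with $p,q$ exchanged. Since $4xy\le(x+y)^2$, every real $r$ satisfies
\begin{equation}\label{eq:three}
\big(\ell'(p)-\ell'(q)\big)(q-r)=c\,(p-q)(q-r)\le\tfrac\beta4(p-r)^2 .
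\end{equation}
Now put $p_t=\bw_*^\top\bx_t$, $q_t=\bz_*^\top R\bx_t$ and $r_t=(R\bw_*)^\top R\bx_t$. The optimality conditions are
\[
\lambda\bw_*=-\frac1T\sum_t\ell'(p_t)\,\bx_t,\qquad
\lambda\bz_*=-\frac1T\sum_t\ell'(q_t)\,R\bx_t .
\]
Subtract $R$ times the first from the second, and take the inner product with $\bz_*-R\bw_*$. By Eqs.~\ref{eq:three} and~\ref{eq:ip},
\[
\lambda\|\bz_*-R\bw_*\|_2^2
=\frac1T\sum_t\big(\ell'(p_t)-\ell'(q_t)\big)(q_t-r_t)
\le\frac\beta4\max_t\,(p_t-r_t)^2
\le\frac\beta4\,\theta^2\gamma^2\|\bw_*\|_1^2 .\qedhere
\]
\end{proof}

It remains to decode.

\begin{lemma}\label{lem:median}
If the sketch is $\theta$-separated, then for all $\bw\in\mathbb{R}^d$ and $\bz\in\mathbb{R}^k$,
\[
\|\Query(\bz)-\bw\|_\infty\le2\theta\|\bw\|_1+2\|\bz-R\bw\|_2 .
\]
\end{lemma}
\begin{proof}
Fix $i$ and let $\bu=\bz-R\bw$. By the definition of $R$, the error of row $j$ satisfies
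\[
\big|\sqrt s\,\sigma_j(i)z_{j,h_j(i)}-w_i\big|\ \le\sum_{i'\ne i:\ h_j(i')=h_j(i)}|w_{i'}|\ +\ \sqrt s\,|u_{j,h_j(i)}| .
\]
Average over $j$. Each $i'$ appears in at most $\theta s$ rows, so the first term averages to at most $\theta\|\bw\|_1$. By Cauchy--Schwarz, the second averages to at most $\|\bu\|_2$. At least half of the row estimates are as far from $w_i$ as their median is, so the error of the median is at most twice the average error.
\end{proof}

To prove the theorem, take $\theta=\epsilon/(3\sqrt\kappa)$. By Lemma~\ref{lem:hash}, the sketch is $\theta$-separated with probability at least $1-\delta$. On this event, which does not involve the data, Lemmas~\ref{lem:median} and~\ref{lem:opt} give
\[
\|\bw_{\mathrm{est}}-\bw_*\|_\infty\le(2+\sqrt\kappa)\,\theta\|\bw_*\|_1\le\epsilon\|\bw_*\|_1 .
\]

Finally, consider the parameters in Eq.~\ref{eq:orig}. If $d=1$ or $\theta\ge1$, every sketch is $\theta$-separated. Otherwise $\sqrt\kappa\log(d/\delta)/\epsilon\ge1/6$, so $C_2=36$ and $C_1=144\,C_2$ give the required depth $s$ and width $b=k/s$. \qed

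\subsection{Proof of Theorem~\ref{thm:online}}

Take $\theta=\epsilon^2/(6\sqrt\kappa)$. By Lemma~\ref{lem:hash}, it suffices to prove the bound for a fixed $\theta$-separated sketch. Since $\sqrt\theta\le\epsilon/2$, Eq.~\ref{eq:ip} gives $\|R\bv\|_2\le\|\bv\|_2+\frac\epsilon2\|\bv\|_1$ for every $\bv$. Together with Lemma~\ref{lem:opt}, this yields
\begin{equation}\label{eq:bounds}
H\|R\bx_t\|_2\le H(1+\epsilon\gamma)\le M,\qquad
\|\bz_*\|_2\le\|R\bw_*\|_2+\tfrac{\epsilon^2}{12}\|\bw_*\|_1\le D .
\end{equation}
We show that the averaged iterate is close to $\bz_*$.

\begin{lemma}\label{lem:sgd}
$\E\|\bar\bz-\bz_*\|_2\le6M/(\lambda\sqrt T)$.
\end{lemma}
\begin{proof}
Let $\bv_t=\ell'(\bz_*^\top R\bx_t)R\bx_t$, so that $\|\bv_t\|_2\le M$ by Eq.~\ref{eq:bounds}. By optimality, the mean of the $\bv_t$ is $-\lambda\bz_*$, so $\|\bz_*\|_2\le M/\lambda$. The gradients $\bg_t=\nabla\hat L_t(\bz_*)=\bv_t+\lambda\bz_*$ are the centered $\bv_t$. They therefore sum to zero and satisfy $\E\|\bg_t\|_2^2\le M^2$. By exchangeability, $(T-1)\,\E[\bg_i^\top\bg_j]=-\E\|\bg_i\|_2^2\le0$ for $i\ne j$. Hence the average $\bar\bg_t$ of $\bg_t,\dots,\bg_T$ satisfies
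\[
\E\|\bar\bg_t\|_2^2\le\frac{M^2}{T-t+1}.
\]

Let $\bu_t=\bz_t-\bz_*$ and $a_t=\E\|\bu_t\|_2^2$. Given the first $t-1$ arrivals, $\bu_t$ is fixed and $\bg_t$ has conditional mean $\bar\bg_t$. Thus
\[
-2\,\E[\bg_t^\top\bu_t]=-2\,\E[\bar\bg_t^\top\bu_t]\le\lambda a_t+\frac{M^2}{\lambda(T-t+1)} .
\]
By Eq.~\ref{eq:bounds}, $\bz_*$ lies in the ball, so $\Pi$ does not increase the distance to it. Convexity of $\ell$ gives $(\nabla\hat L_t(\bz_t)-\bg_t)^\top\bu_t\ge\lambda\|\bu_t\|_2^2$. Expanding the square in the update, we obtain
\[
a_{t+1}\le(1-2\lambda\eta_t)a_t-2\eta_t\E[\bg_t^\top\bu_t]+\eta_t^2M^2
\le(1-\lambda\eta_t)a_t+\frac{\eta_tM^2}{\lambda(T-t+1)}+\eta_t^2M^2 .
\]
Substitute $\eta_t=2/(\lambda(t+1))$ and multiply by $t(t+1)$:
\[
t(t+1)\,a_{t+1}\le(t-1)t\,a_t+\frac{M^2}{\lambda^2}\Big(\frac{2t}{T-t+1}+4\Big).
\]
For $2\le n\le T$, sum over $t<n$, use $T-t+1\ge T-n+2$, and divide by $n(n-1)$. This gives
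\[
a_n\le\frac{M^2}{\lambda^2}\Big(\frac1{T-n+2}+\frac4n\Big).
\]
The same bound holds for $n=1$, since $a_1=\|\bz_*\|_2^2\le M^2/\lambda^2$. By the triangle inequality, Jensen's inequality and $\sum_{n\le T}n^{-1/2}\le2\sqrt T$,
\[
\E\|\bar\bz-\bz_*\|_2\le\frac1T\sum_{n=1}^T\sqrt{a_n}
\le\frac{M}{\lambda T}\sum_{n=1}^T\Big(\frac1{\sqrt{T-n+2}}+\frac2{\sqrt n}\Big)
\le\frac{6M}{\lambda\sqrt T}.\qedhere
\]
\end{proof}

Apply Lemma~\ref{lem:median} to $\bw_*$ and $\bar\bz$, and then use Lemmas~\ref{lem:opt} and~\ref{lem:sgd}:
\[
\E\|\bw_{\mathrm{wm}}-\bw_*\|_\infty
\le2\theta\|\bw_*\|_1+2\|\bz_*-R\bw_*\|_2+2\,\E\|\bar\bz-\bz_*\|_2
\le\frac\epsilon2\|\bw_*\|_1+\frac{12M}{\lambda\sqrt T}.
\]
By the assumption on $T$, the right-hand side is at most $\epsilon\|\bw_*\|_1$. \qed

\end{document}
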